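\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{The Entropy of the Quantile Levels Determines the Minimax Rate for a Common Kink in Longitudinal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kink shared by several quantile curves is usually estimated by pooling a set of levels chosen by the user. We ask how much information a given set of levels carries. Let $N$ subjects with Lipschitz trajectories each be seen at $m\ge2$ random times. We prove that the minimax rate for the kink is $(Nm^2\cE)^{-1/2}$, where $\cE$ is, up to a bounded term, the Shannon entropy of the classes into which the levels cut the population, truncated at resolution $1/N$. Pooling $K$ equally spaced levels thus gains a factor $\log(K\wedge N)$ in squared error, whereas for independent data with regular errors the gain is bounded. A band of levels gives $\sqrt{N\log N}$-consistency with only two visits per subject. A fixed set of levels beats the root-$N$ rate, for fixed $m$, exactly when it is not a Beurling--Carleson set. For bounded $m$ we also find the rate under measurement error of size $\sigma$, which truncates the entropy at $\sigma$. When the entropy diverges, a count of the quantile curves that subjects cross between two visits gives a confidence interval of optimal order, with no density estimate and no working correlation.
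\end{abstract}

\section{Introduction}

Growth, cognitive scores and many other longitudinal outcomes are summarized by quantile curves, and the point at which a curve changes slope is often the main quantity of interest. The quantile kink model was studied for independent data by \citet{li2011} and for longitudinal data by \citet{li2015}. See \citet{hansen2017} for the mean and \citet{zhong2022} for several kinks. Curves that bend at the same point can be pooled, in the spirit of composite quantile regression \citep{zou2008}. \citet{zhang2017} did this for independent data. For longitudinal data, \citet{wan2020} minimized the sum of the check losses over a finite set of levels and proved root-$n$ normality. In that paper's simulations the composite estimator improves on the median fit.

This leaves open what a set of levels is worth. For independent observations with a regular error density, the information obtained by combining quantiles is capped by the Fisher information \citep{zhao2014}. For longitudinal data, \citet{wan2023} improve on working independence at a single level by modelling the correlation. This changes the asymptotic variance of the kink estimator but not its rate. The minimax theory of \citet{kaddoura2026} for kinks in panels concerns mean regression on a common grid of dates. We know of no earlier result in which the rate for a common kink depends on the levels that are pooled.

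This paper makes three contributions. First, we find the minimax rate for every closed set of interior levels, with constants that do not depend on the set. The set enters only through the entropy of its spacings, and the gain from pooling is unbounded. Second, for a bounded number of visits we give an explicit estimator and a test-inversion interval that attain the rate whenever it is faster than root-$n$. Third, we attain the rate when the number of visits grows and there is no measurement error. The optimal squared error is then of order $1/(nm\cE)$, where $n=Nm$, while the asymptotic variance of the composite estimator is at least of order $1/n$ already in location models.

Several ideas are borrowed. Subjects whose covariate barely changes are used in panel econometrics by \citet{graham2012} and \citet{chern2015}. That the slope of a quantile curve is a local average of individual slopes is due to \citet{hoderlein2007}. Our score is a weighted form of the statistic of \citet{mcnemar1947}. The entropy condition on closed sets comes from function theory \citep{carleson1952}, and the lower bound uses Le Cam's two-point method.

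Section 2 gives the model and the main theorem. Section 3 constructs the estimators and the interval. Section 4 works out examples, and Section 5 discusses limitations. The proofs of the theorems are in the Appendix.

\section{Model and Minimax Rate}

\subsection{Model setup and the entropy of the levels}

We observe $N$ independent and identically distributed subjects. Subject $i$ has a baseline covariate $Z_i\in\mathbb R^q$, unordered visit times $X_{i1},\dots,X_{im}\in[0,1]$ and responses $Y_{i1},\dots,Y_{im}$. Put $n=Nm$. Given $Z_i$ and all the visit times, $Y_{ij}$ has distribution function $F(\cdot\mid X_{ij},Z_i)$, with $\tau$th quantile $Q_\tau(X_{ij},Z_i)$. Fix $\tau_*\in(0,1/2)$ and let $T\subset[\tau_*,1-\tau_*]$ be a known nonempty closed set. The common kink model is
\begin{equation}\label{eq:model}
Q_\tau(x,z)=a_\tau+\beta_{1,\tau}x+(\beta_{2,\tau}-\beta_{1,\tau})(x-t)_++z^\top\gamma_\tau,\qquad\tau\in T.
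\end{equation}
For finite $T$ this is the model of \citet{wan2020} with baseline covariates. No parametric form is imposed on the other quantile curves or on individual trajectories.

Let $|\cdot|$ also denote Lebesgue measure, and put $V(u)=|\{\tau\in[0,1]:\dist(\tau,T)\le u\}|$. The entropy of $T$ at resolution $\eta\in(0,1]$ is
\begin{equation}\label{eq:ent}
\cE_T(\eta)=1+\int_\eta^1\frac{V(u)}{u}\,du=1+\int_0^1\log\frac{1}{\dist(\tau,T)\vee\eta}\,d\tau .
\end{equation}
Let $d_k$ be the lengths of the components of $[0,1]\setminus T$. On a component of length $d$ we have
\[
1\le\frac{d\vee\eta}{\dist(\tau,T)\vee\eta}\le\frac{d}{\dist(\tau,T)},
\]
and the logarithm of the right side has integral at most $d(1+\log2)$. Hence
\begin{equation}\label{eq:shannon}
1\le\cE_T(\eta)-|T|\log\frac1\eta-\sum_kd_k\log\frac1{d_k\vee\eta}\le3.
\end{equation}
For finite $T$ with spacings at least $\eta$, the sum is the Shannon entropy of the quantile class of an observation.

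The function $V$ is increasing and concave, since each component contributes $d\wedge u$ or $d\wedge2u$ to it. We also use the following immediate facts:
\begin{equation}\label{eq:facts}
V(u)\ge u\quad(u\le1),\qquad \cE_T(\eta)\le1+\log(1/\eta),\qquad \cE_T(\eta^p)\le p\,\cE_T(\eta)\quad(p\ge1).
\end{equation}

\subsection{Large sample properties}

Fix $L\ge L_0$, where $L_0\geq1$ is a sufficiently large constant depending on $\tau_*$ and $q$. For $\sigma\in[0,1]$, let $\cP(T,m,\sigma)$ be the set of laws that satisfy \eqref{eq:model} and the following conditions.
\begin{itemize}
\item[(A1)] The $X_{ij}$ are independent of each other and of $Z_i$, with a common density between $1/L$ and $L$. Also $\|Z_i\|\le L$, and the eigenvalues of $\operatorname{Var}(Z_i)$ are at least $1/L$.
\item[(A2)] $t\in[1/4,3/4]$. For $\tau\in T$, $|\beta_{1,\tau}|\vee|\beta_{2,\tau}|\le L$ and $|\beta_{2,\tau}-\beta_{1,\tau}|\ge1/L$.
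\item[(A3)] $F(\cdot\mid x,z)$ has a density $f\le L$. For $\tau\in T$ and $|v|\le1/L$, the function $x\mapsto f\{Q_\tau(x,z)+v\mid x,z\}$ is at least $1/L$ and is $L$-Lipschitz.
\item[(A4)] $|Y_{ij}-Y_{ij'}|\le L|X_{ij}-X_{ij'}|+\sigma$ almost surely.
\end{itemize}
Conditions (A1) and (A2) identify the kink. Condition (A3) asks that the error density near each modelled curve change gradually with $x$. Condition (A4) is the only restriction on the dependence among a subject's responses. It holds when a Lipschitz trajectory is measured with error at most $\sigma/2$.

For $\alpha\in(0,1/2)$, define the minimax error and the rate
\[
\cR_N=\inf\Big\{r:\ \inf_{\wh t}\sup_{P\in\cP(T,m,\sigma)}P(|\wh t-t|>r)\le\alpha\Big\},\qquad
\rho_N=\frac1{m\sqrt{N\cE_N}},
\]
where $\cE_N=\cE_T(\sigma\vee N^{-1})$.

\begin{thm}\label{thm:main}
Fix $m_0\ge2$. There are positive constants $c,C,N_0$, depending only on $\alpha,L,\tau_*,q$ and $m_0$, such that
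\[
c\rho_N\le\cR_N\le C\rho_N
\]
for all $N\ge N_0$ and all $T$, in each of the following cases:
\begin{itemize}
\item[(i)] $2\le m\le m_0$ and $0\le\sigma\le1$;
\item[(ii)] $2\le m\le\exp(N^{1/3})$ and $\sigma=0$.
\end{itemize}
The lower bound already holds over laws in which a Lipschitz trajectory, independent of the visit times, is observed with bounded errors that are conditionally independent given the trajectory.
\end{thm}

A closed set with $|T|=0$ and $\sum_kd_k\log(1/d_k)<\infty$ is called a Beurling--Carleson set. Monotone convergence in \eqref{eq:shannon} gives the following.

\begin{cor}\label{cor:bc}
Fix $T$ and $m\ge2$, and let $\sigma=0$. If $T$ is a Beurling--Carleson set, then $\cR_N\asymp n^{-1/2}$. Otherwise $\cR_N=o(n^{-1/2})$. If $|T|>0$, then $\cR_N\asymp(n\log n)^{-1/2}$.
\end{cor}

Here is the heuristic for fixed $m$. Consider subjects with two visits a distance $r$ apart, on opposite sides of $t$. A fraction of order $r$ of them cross a given quantile curve between the visits. Upward and downward crossings balance when the kink is correctly placed, so one curve gives information $1/r$ per such subject. Curves more than $r$ apart are crossed by different subjects, and their information adds. There are about $V(r)/r$ such curves, and the gap $r$ has density of order $r$. The total is $N\int V(r)\,dr/r$.

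\section{Estimation and Inference for the Kink Point}

\subsection{Preliminary fit and crossing counts}

Take the observations $(X_{i1},Z_i,Y_{i1})$, $i\le N/2$. For $\tau\in T$, run the linear quantile regression on $(1,X,Z)$ \citep{koenker1978} among those with $X\le1/4$, and call the coefficients $(\wh a_\tau,\wh\beta_{1,\tau},\wh\gamma_\tau)$. The same regression among those with $X\ge3/4$ gives an intercept $\wh a^+_\tau$ and a slope $\wh\beta_{2,\tau}$ on $X$. At $\tau=\min T$, let $\tilde t$ be the point of $[1/4,3/4]$ nearest to $(\wh a_\tau-\wh a_\tau^+)/(\wh\beta_{2,\tau}-\wh\beta_{1,\tau})$, or $1/2$ if the denominator vanishes. Let $\wh Q_{\tau,s}$ be the right side of \eqref{eq:model} with the estimated coefficients and with $s$ in place of $t$.

All further statistics use the subjects $i>N/2$. The \emph{$(s,h)$-pair} of a subject consists of the last visit $X_i^-\le s-h$ and the first visit $X_i^+\ge s+h$. Its responses are $Y_i^\pm$ and its gap is $\Delta_i=X_i^+-X_i^-$. A subject without such a pair is omitted.

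For $\ell>0$, form $T(\ell)\subset T$ by starting at $\min T$ and repeatedly taking the smallest point of $T$ that is at least $\ell$ further right. Let $\phi_b(v)=P(bU<v)$ with $U$ uniform on $[-1,1]$, so that $\phi_0(v)=\one(v>0)$. For a given pair define
\begin{equation}\label{eq:D}
D_i(s;b,\ell)=\sum_{\tau\in T(\ell)}\operatorname{sgn}(\wh\beta_{2,\tau}-\wh\beta_{1,\tau})\{\phi_b(u^+_{i\tau})-\phi_b(u^-_{i\tau})\},\qquad
u^\pm_{i\tau}=Y_i^\pm-\wh Q_{\tau,s}(X_i^\pm,Z_i).
\end{equation}
When $b=0$ this is a signed count of the fitted curves that the subject crosses between the two visits.

\subsection{Test-inversion interval with a bounded number of visits}

Put $h=\sigma\vee N^{-1/3}$ and use the $(\tilde t,h)$-pairs. For $|s-\tilde t|\le h$ let
\[
\zeta_i(s)=\one(\Delta_i\le1/\cE_N)\frac{D_i(s;0,\Delta_i)}{\Delta_i},\qquad
S(s)=\sum_i\zeta_i(s),\qquad \wh v=N+\sum_i\zeta_i(\tilde t)^2 .
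\]
In this range $u^-_{i\tau}$ does not depend on $s$, and $u^+_{i\tau}$ has slope $\wh\beta_{2,\tau}-\wh\beta_{1,\tau}$ in $s$. So $S$ is nondecreasing, and
\[
\mathrm{CI}=\{s:|s-\tilde t|\le h,\ |S(s)|\le z_{\alpha/2}\,\wh v^{1/2}\}
\]
is an interval, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. The estimator is $\wh t=\inf\{s:S(s)\ge0\}$, taken to be $\tilde t+h$ if the set is empty.

\begin{thm}\label{thm:ci}
Let $N\to\infty$ along any sequence of $T$, $\sigma$, $2\le m\le m_0$ and $P\in\cP(T,m,\sigma)$ for which $\cE_N\to\infty$.
\begin{itemize}
\item[(a)] $\liminf P(t\in\mathrm{CI})\ge1-\alpha$. The coverage tends to $1-\alpha$ if $\wh v/N\to\infty$ in probability.
\item[(b)] For every $A>0$,
\[
\limsup P\Big(\sup_{s\in\mathrm{CI}\cup\{\wh t\}}|s-t|>A\rho_N\Big)\le C/A^2,
\]
where $C$ depends only on $\alpha,L,\tau_*,q$ and $m_0$.
\end{itemize}
\end{thm}

The term $N$ in $\wh v$ protects against the degenerate case in which subjects almost never change rank.

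\subsection{Estimation with many visits}

Now let $\sigma=0$. When $m$ is large, the useful pairs can be narrower than the error of $\tilde t$. We therefore locate the kink by bisection, using smoothed counts. Let $\kappa\in(0,1)$ be a sufficiently small constant depending on $L$ and $q$.

\medskip\noindent\textbf{Step 1.} Put $h_k=(3/4)^kN^{-1/3}$, and let $s_0$ be the multiple of $h_0$ nearest to $\tilde t$.

\medskip\noindent\textbf{Step 2.} Given $(s,h)=(s_k,h_k)$, use the $(s,h)$-pairs. With $b_i=\kappa h/\Delta_i$ and $\ell_i=b_i+\Delta_i$, compute
\[
S(s,h)=\sum_i\one(b_i\ge N^{-1/3})\,\frac{\ell_i}{\Delta_i^2}\,D_i(s;b_i,\ell_i).
\]

\noindent\textbf{Step 3.} Let $s_{k+1}$ be the multiple of $h_{k+1}$ nearest to $s-3h/2$ if $S(s,h)>0$, and nearest to $s+3h/2$ otherwise. Repeat Steps 2 and 3, and return $\check t=s_k$ at the first $k$ with $h_k<\rho_N$.

\begin{thm}\label{thm:bis}
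Let $N\to\infty$ along any sequence of $T$, $2\le m\le\exp(N^{1/3})$ and $P\in\cP(T,m,0)$. For every $A\ge1$,
\[
\limsup P(|\check t-t|>12A\rho_N)\le C/A^2,
\]
where $C$ depends only on $L,\tau_*,q$ and $\kappa$.
\end{thm}

\section{Examples}

\subsection{Choice of the levels}

Fix $m\geq2$. For $K$ levels with common spacing $d$, Theorem \ref{thm:main} and \eqref{eq:shannon} give
\[
\cR_N^{-2}\asymp n\Big\{1+Kd\log\frac1{d\vee\sigma\vee N^{-1}}\Big\}.
\]
The gain is linear in the width $Kd$ of the band and logarithmic in its fineness. Levels closer together than the measurement error do not improve the order.

The median alone has Shannon entropy $0.69$. The five levels $0.48,\dots,0.52$ in the application of \citet{wan2020} have entropy $0.89$, and the five levels $0.3,\dots,0.7$ in its simulations have entropy $1.64$. These numbers are only indicative, because Theorem \ref{thm:main} does not identify constants.

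The cardinality of $T$ does not determine the rate. Let $\sigma=0$. A scaled middle-third Cantor set has finite entropy and gives $n^{-1/2}$. A convergent sequence of levels with spacings proportional to $1/(k\log^2k)$, $k\ge2$, gives $(n\log\log n)^{-1/2}$.

\subsection{Comparison with the composite estimator}

Let $Y_{ij}=(X_{ij}-t)_++U_i(X_{ij})$, where $U_i$ is a Lipschitz process independent of the visit times. Suppose that $U_i(x)$ has the same Lipschitz density $f\le L$ for every $x$, with value $f_k>0$ at its $\tau_k$th quantile $e_k$. Let $r(X)$ be the residual of $-\one(X>t)$ after linear projection on $1$, $X$ and $(X-t)_+$. The linear representation in the proof of Theorem 2.1 of \citet{wan2020} reduces here to the leading term
\[
\frac1n\sum_{i,j}\frac{r(X_{ij})\sum_k[\tau_k-\one\{U_i(X_{ij})\le e_k\}]}{E\{r(X)^2\}\sum_kf_k}
\]
for the error of the composite kink estimator.

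A subject's summands are independent and identically distributed given $U_i$, so their covariances are nonnegative. Moreover $E\{r(X)^2\}\le1$ and $\tau_k\wedge\tau_l-\tau_k\tau_l\ge\tau_*^2$. The variance of the leading term is therefore at least $\tau_*^2/(L^2n)$, whichever levels are used. This exceeds $\rho_N^2$ by a factor of at least a constant times $m\cE_N$.

\section{Discussion}

In longitudinal data, different quantile curves are crossed by different subjects. Each curve thus supplies separate evidence about the kink, and the entropy of the levels measures the total. A sum of marginal check losses cannot use this evidence, because it ignores which observations belong to the same subject.

The gain has limits. It is logarithmic in the number of levels. Our estimators need some subjects with closely spaced visits, and the result says nothing about fixed waves. If measurement error is comparable to the spread of the response, Theorem \ref{thm:main}(i) shows that the gain is bounded. The procedures take $\sigma$ as known, and we have not studied them by simulation. The sharp constant, and the rate when $m\to\infty$ with $\sigma>0$, are not determined here.

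\appendix
\section*{APPENDIX}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{lem}{0}

Throughout, $N$ is large, and $c,C$ are positive constants that depend only on the quantities named in the theorem being proved.

\subsection{Proof of Theorem \ref{thm:main}}

Write $H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ for the Hellinger distance. We use the following standard facts \citep[see][Section 2.4]{tsybakov2009}. The square $H^2$ is jointly convex and is subadditive over products. The distance $H$ does not increase under measurable maps, and it bounds the total variation distance. Let $\mathbb S=\mathbb R/2\mathbb Z$, and let $\|g\|$ be the $L^2$ norm of $g$ under the uniform law on $\mathbb S$.

\begin{lem}\label{lem:walk}
Let $(\theta_1,\dots,\theta_k)$ be a random walk on $\mathbb S$ with uniform starting point and independent increments. Suppose that the density $p$ of each increment adjacent to $\theta_i$ satisfies $\|\sqrt{p(\cdot+v)}-\sqrt p\|_2\le|v|/l_i$ for all $v$. Let $g_i:\mathbb S\to\mathbb R$ be smooth with $|g_i'|\le1/2$. Then the Hellinger distance between the laws of $(\theta_i)_i$ and $(\theta_i-g_i(\theta_i))_i$ is at most
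\[
\sum_i(2\|g_i\|/l_i+\|g_i'\|).
\]
\end{lem}

\noindent{\sc Proof of Lemma \ref{lem:walk}:}
Let $\Phi_i$ apply $\theta\mapsto\theta-g_i(\theta)$ to coordinate $i$ only. It is a bijection, so it preserves $H$. By the triangle inequality it suffices to bound $H(P,\Phi_iP)=H(\Phi_i^{-1}P,P)$, where $P$ is the law of the walk. If $P$ has density $\pi$, then $\Phi_i^{-1}P$ has density $(\pi\circ\Phi_i)\{1-g_i'(\theta_i)\}$. Since $|\sqrt{1-u}-1|\le|u|$,
\[
H(\Phi_i^{-1}P,P)\le\|g_i'(\theta_i)\sqrt{\pi\circ\Phi_i}\|_2+\|\sqrt{\pi\circ\Phi_i}-\sqrt\pi\|_2 .
\]
Fix $\theta_i$ and use the increments as the other variables. Then $\pi$ is $1/2$ times the product of their densities. In $\pi\circ\Phi_i$, at most two factors are translated, by $\pm g_i(\theta_i)$. Integrating over the increments first, the two terms are at most $\|g_i'\|$ and $2\|g_i\|/l_i$. \hfill$\blacksquare$

\medskip
\noindent{\sc Proof of Theorem \ref{thm:main}:}
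Steps 1--4 prove the lower bound and Step 5 the upper bound.

\smallskip\noindent\textbf{Step 1. Two laws.}
Let the visit times be uniform, and let $Z$ be a vector of independent random signs, independent of everything else. Put
\[
t_0=1/2,\qquad\delta=c_0\rho_N,\qquad\nu=\delta\vee\sigma,\qquad\epsilon=\tau_*/24,\qquad r_j=2^{j-1}\delta .
\]
The constant $c_0\le1$ is chosen at the end, and $c,C$ do not depend on it. Let $J$ be the largest integer with $r_J\le1/(4m)$. Define nodes $x_0=t_0$ and $x_{\pm j}=t_0\pm r_j$ for $1\le j\le J$. The cell $I_{\pm j}$ between $x_{\pm(j-1)}$ and $x_{\pm j}$ has length between $r_j/2$ and $r_j$.

Let all the variables $\xi_j,\xi'_j$ be independent, with density $\cos^2(\pi v/2)$ on $[-1,1]$. The square root of this density has a derivative of $L^2$ norm $\pi/2$. So translating $l\xi_j$ by $v$ moves its law by at most $\pi|v|/(2l)$ in Hellinger distance. Let $\Theta_0$ be the continuous path with slope $\epsilon\xi_j$ on $I_j$ and slope zero outside $[x_{-J},x_J]$. Its value $\Theta_0(t_0)$ is uniform on $[0,2]$ and independent of the $\xi_j,\xi'_j$.

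For $1\le j\le J$ put
\[
w_j=\frac{\tau_*}4\max\{1\wedge(\nu/r_j),\ \sqrt{mr_j}\},\qquad V_j=V(w_j).
\]
Consecutive $w_j$ differ by a factor of at most 2. Considering separately $r_j\ge\nu^{2/3}$ and $r_j<\nu^{2/3}$, we get
\begin{equation}\label{eq:w}
\tau_*/4\ \ge\ w_j\ \ge\ (\tau_*/4)\max(r_j,\ \sigma,\ \delta^{1/3},\ \delta/r_j).
\end{equation}
Mollify the indicator of the $2w_j$-neighbourhood of $T$ at scale $w_j$, and multiply by $\delta$. This gives a smooth function $g_j$ on $[0,1]$ that equals $\delta$ within distance $w_j$ of $T$ and vanishes beyond distance $3w_j$. In particular it vanishes near 0 and 1. Extend it to an odd function of period 2. Using $V(3w)\le3V(w)$,
\begin{equation}\label{eq:g}
\begin{gathered}
|g_j|\le\delta,\qquad|g_j'|\le C\delta/w_j,\qquad|g_j''|\le C\delta/w_j^2,\\
\|g_j\|^2\le C\delta^2V_j,\qquad\|g_j'\|^2\le C\delta^2V_j/w_j^2 .
\end{gathered}
\end{equation}
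Put $g_j=0$ for $j\le0$. Let $\Theta_1$ interpolate linearly the node values $\Theta_0(x_j)-g_j\{\Theta_0(x_j)\}$, and be constant outside $[x_{-J},x_J]$. With $\Lambda(\theta)=\dist(\theta,2\mathbb Z)$, let $P_a$, $a=0,1$, be the law of a subject with responses
\[
Y_j=(X_j-t_0)_++\Lambda\{\Theta_a(X_j)+\epsilon\sigma\xi_j'\},\qquad j=1,\dots,m.
\]

\smallskip\noindent\textbf{Step 2. Both laws are in the model.}
The slopes of $\Theta_0$ and $\Theta_1$ are at most 3 in absolute value, so (A4) holds. Under $P_0$ the term $\Lambda\{\cdot\}$ is uniform on $[0,1]$ at every $x$. Thus $Q_\tau(x)=\tau+(x-t_0)_+$, and (A1)--(A3) hold.

For $P_1$, consider a visit at $x$ with noise variable $\xi'$, and condition on $\xi'$ and all the slopes. Then $\theta=\Theta_0(x)+\epsilon\sigma\xi'$ is uniform on $\mathbb S$, and $\Theta_1(x)+\epsilon\sigma\xi'=\theta-G_x(\theta)$. Here $G_x=0$ for $x\le t_0$, and $G_x(\theta)=g_J(\theta-\epsilon\sigma\xi')$ for $x\ge x_J$. For $x=(1-\mu)x_{k-1}+\mu x_k\in I_k$ with $k\ge1$,
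\begin{equation}\label{eq:G}
G_x(\theta)=(1-\mu)g_{k-1}(\theta+v_{k-1})+\mu g_k(\theta+v_k),\qquad v_j=\epsilon\xi_k(x_j-x)-\epsilon\sigma\xi'.
\end{equation}
These formulas agree at the nodes. By \eqref{eq:w} and \eqref{eq:g},
\[
|\partial_\theta G|\le C\delta^{2/3}\le\tfrac12,\qquad|\partial_\theta^2G|\le C,\qquad|\partial_xG|\le C,\qquad
|\partial_x\partial_\theta G|\le\frac{C\delta}{r_kw_k}+C\le C.
\]
So $\theta\mapsto\theta-G_x(\theta)$ is a diffeomorphism of $\mathbb S$, and its inverse is Lipschitz jointly in its argument and $x$. The image of the uniform law has density $1/\{2(1-\partial_\theta G)\}$, evaluated at that inverse. This density lies in $[1/4,1]$ and is jointly Lipschitz. Now apply $\Lambda$ and average over the conditioning variables. The density of $Y-(x-t_0)_+$ on $[0,1]$ lies in $[1/2,2]$ and is jointly Lipschitz, with a constant depending only on $\tau_*$.

By \eqref{eq:w}, the shifts in \eqref{eq:G} satisfy $|v_j|\le\epsilon(2r_j+\sigma)\le w_j/2$ whenever $j\ge1$. Hence, for $\tau\in T$ and every $x$,
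\[
G_x(\pm\tau)=\pm s(x),\qquad s(x)=(x-t_0)_+\wedge\delta .
\]
The diffeomorphism therefore maps the arc $[-\tau,\tau]$ onto $[-\tau+s(x),\tau-s(x)]$. It follows that under $P_1$
\[
Q_\tau(x)=\tau-s(x)+(x-t_0)_+=\tau+(x-t_0-\delta)_+,\qquad\tau\in T.
\]
With $L_0$ large enough, $P_1$ belongs to $\cP(T,m,\sigma)$, and its kink is $t_0+\delta$.

\smallskip\noindent\textbf{Step 3. The distance given the visit times.}
Let $H_X$ be the Hellinger distance between the two conditional laws of the responses, so that $H^2(P_0,P_1)=EH_X^2$. Let $R$ be the minimum of $r_J$ and the second smallest of the distances $|X_j-t_0|$. A union bound over pairs, together with $r_J>1/(8m)$, gives
\begin{equation}\label{eq:R}
P(R\le r)\le64m^2r^2,\qquad r>0 .
\end{equation}

First suppose that $R\le8\nu$. If $\nu=\delta$, use $H_X^2\le2$. If $\nu=\sigma>\delta$, we are in case (i). Conditioning on the paths and using $|\Theta_1-\Theta_0|\le\delta$ then gives $H_X^2\le Cm_0\delta^2/\sigma^2$. Either way, \eqref{eq:R} yields
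\begin{equation}\label{eq:small}
E\{H_X^2\one(R\le8\nu)\}\le Cm^2\delta^2 .
\end{equation}

Next suppose that $R>8\nu$, and let $p$ be the largest index with $r_p\le R$. At most one visit lies in $(x_{-p},x_p)$. If a visit lies in $(x_{-(p-1)},x_{p-1})$, call it $x_*$ and put $l=p$. Otherwise put $x_*=t_0$ and $l=p-1$. In both cases
\[
r_l>R/4>2\nu,\qquad|x_*-t_0|<r_{l-1},
\]
and no visit other than $x_*$ lies in $(x_{-l},x_l)$. Consider the vector
\[
\big(\Theta_a(x_{-J}),\dots,\Theta_a(x_{-l}),\ \Theta_a(x_*),\ \Theta_a(x_l),\dots,\Theta_a(x_J)\big)\pmod 2 .
\]
Consecutive node values differ by less than 1. So this vector determines the path modulo 2 at every visit, by the same rule for $a=0$ and $a=1$. Thus $H_X$ is at most the distance between its two laws.

Condition further on the $\xi_j$ with $|j|<l$, which is allowed by joint convexity. For $a=0$ the vector is a random walk with uniform start. Its increments are $\epsilon|I_j|\xi_j$, $|j|\ge l$, with constants added to the two that are adjacent to $x_*$. The vector for $a=1$ is its image as in Lemma \ref{lem:walk}, with the function $g_j$ at $x_j$ and the function $G_{x_*}$, taken with $\xi'=0$, at $x_*$. The latter is zero if $x_*\le t_0$. If $x_*\in(x_{k-1},x_k]$ with $k\ge1$, it is a convex combination of translates of $g_{k-1}$ and $g_k$. Lemma \ref{lem:walk}, \eqref{eq:g} and $w_j\ge cr_j$ give
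\begin{equation}\label{eq:HX}
H_X^2\le C\delta^2\bigg[\Big(\sum_{j\ge l}\frac{\sqrt{V_j}}{r_j}\Big)^2+\sum_{1\le k<l}\one(x_{k-1}<x_*\le x_k)\Big(\frac{V_k}{r_l^2}+\frac{V_k}{w_k^2}\Big)\bigg].
\end{equation}

\smallskip\noindent\textbf{Step 4. Averaging over the visit times.}
In this step all events involving $l$ or $x_*$ are intersected with $\{R>8\nu\}$. Put $\Sigma=\sum_{j\le J:\,r_j>\nu}V_j$. If $l\le j$ then $R<4r_j$, so $P(l\le j)\le Cm^2r_j^2$. The first term in the bracket of \eqref{eq:HX} therefore has expectation at most
\[
Cm^2\sum_{j,j':\,r_j,r_{j'}>\nu}2^{-|j-j'|}\sqrt{V_jV_{j'}}\le Cm^2\Sigma .
\]

The event $\{x_{k-1}<x_*\le x_k,\ l=j\}$ requires a visit in $I_k$. It also requires either another visit within $4r_j$ of $t_0$, or $4r_j>r_J$. Its probability is thus at most $Cm^2r_kr_j$. The terms $V_k/r_l^2$ contribute at most
\[
Cm^2\sum_kV_k\sum_{j>k:\,r_j>\nu}\frac{r_k}{r_j}\le Cm^2\sum_kV_k\Big(1\wedge\frac{r_k}\nu\Big)\le Cm^2(1+\Sigma).
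\]
The terms $V_k/w_k^2$ contribute at most $\sum_kmr_kV_k/w_k^2\le C(1+\Sigma)$. Here we used $w_k^2\ge cmr_k$ when $r_k>\nu$. For the other $k$ we used $w_k=\tau_*/4$ and $\sum_kmr_k\le1$.

It remains to bound $\Sigma$. For $r_j>\nu$ we have $V_j\le V(\nu/r_j)+V(\sqrt{mr_j})$. The two arguments run through geometric sequences in $[m\nu,1]$, with ratios $1/2$ and $\sqrt2$. By \eqref{eq:facts}, $m\delta\ge1/N$ for large $N$, so $m\nu\ge\sigma\vee N^{-1}$. Since $V$ is increasing, comparison with the integral in \eqref{eq:ent} gives $\Sigma\le C\cE_N$. Together with \eqref{eq:small},
\[
H^2(P_0^{\otimes N},P_1^{\otimes N})\le CNm^2\delta^2\cE_N=Cc_0^2 .
\]
Choose $c_0$ so that the total variation distance is less than $1-2\alpha$. For any estimator and any $r<\delta/2$, the two probabilities of an error larger than $r$ then sum to at least a fixed number exceeding $2\alpha$. Hence $\cR_N\ge c_0\rho_N/2$.

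\smallskip\noindent\textbf{Step 5. The upper bound.}
Case (ii) follows from Theorem \ref{thm:bis}, which holds along arbitrary sequences and hence uniformly. If the bound failed in case (i), there would be a sequence with $N\to\infty$ and $\cR_N/\rho_N\to\infty$. Along a subsequence, $\cE_N$ is either bounded or tends to infinity. The first possibility contradicts Lemma \ref{lem:pilot} below, applied to $\tilde t$. The second contradicts Theorem \ref{thm:ci}(b). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:ci}}

Let $\Omega(e)$ be the event that $|\tilde t-t|\le e$ and that $\wh a_\tau,\wh\beta_{1,\tau},\wh\beta_{2,\tau},\wh\gamma_\tau$ are within $e$ of their true values for all $\tau\in T$.

\begin{lem}\label{lem:pilot}
For $0<e\le1$, $P\{\Omega(e)^c\}\le C/(e\sqrt N)$.
\end{lem}

\noindent{\sc Proof of Lemma \ref{lem:pilot}:}
Let $W=(1,X,Z^\top)^\top$. On $\{X\le1/4\}$ the model is linear, say $Q_\tau=W^\top\vartheta_\tau$. Put
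\[
M_\tau(\vartheta)=E[\one(X\le1/4)\,W\{\one(Y\le W^\top\vartheta)-\tau\}],
\]
and let $\wh M_\tau$ be its sample version. By (A1) and (A3),
\[
u^\top M_\tau(\vartheta_\tau+u)\ge L^{-1}E[\one(X\le1/4)\,|W^\top u|\,(|W^\top u|\wedge L^{-1})]\ge c\|u\|(\|u\|\wedge1).
\]
Almost surely, no fit interpolates more than $q+2$ observations. The subgradient condition then gives $\|\wh M_\tau(\wh\vartheta_\tau)\|\le C/N$ for all $\tau$.

The empirical process of a bounded VC class has bounded expected supremum \citep[Theorems 2.6.7 and 2.14.1]{vdv1996}. Half-spaces form a VC class and $W$ is bounded, so $E\sup_{\tau,\vartheta}\|\wh M_\tau(\vartheta)-M_\tau(\vartheta)\|\le CN^{-1/2}$. Hence $E\sup_\tau(\|\wh\vartheta_\tau-\vartheta_\tau\|\wedge1)\le CN^{-1/2}$.

The same holds on $\{X\ge3/4\}$, where the intercept is $a_\tau-(\beta_{2,\tau}-\beta_{1,\tau})t$. If all coefficient errors are at most $e/(8L)$, then $|\tilde t-t|\le e$ by (A2). Markov's inequality completes the proof. \hfill$\blacksquare$

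\medskip
Let $K(\ell)$ be the cardinality of $T(\ell)$. The intervals of radius $2\ell$ around its points cover the $\ell$-neighbourhood of $T$, and the open intervals of radius $\ell/2$ are disjoint. Hence
\begin{equation}\label{eq:K}
V(\ell)/4\le\ell K(\ell)\le2V(\ell),\qquad0<\ell\le2 .
\end{equation}

We also need the law of a gap. Let $s\in[1/5,4/5]$ and $h\le1/10$, and let $p_X$ be the design density. The $(s,h)$-pair has sub-probability density
\[
m(m-1)p_X(x^-)p_X(x^+)(1-\pi)^{m-2},
\]
where $\pi\le L(x^+-x^--2h)$ is the design mass of $[x^-,s-h]\cup[s+h,x^+]$. So the density of the gap satisfies
\begin{equation}\label{eq:gap}
p_\Delta(r)\le Cm^2r\ \text{ for all }r,\qquad p_\Delta(r)\ge cm^2(r-2h)\ \text{ for }0\le r-2h\le\frac1{10Lm}.
\end{equation}

\begin{lem}\label{lem:pair}
There is $c_1>0$ such that the following holds on $\Omega(e)$. Condition on the first half of the sample and on the covariates and visit times of a subject $i>N/2$. Let $x^-\le s\le x^+$ be two of that subject's visits, with gap $\Delta$. Suppose that $|s-t|\le4e$, $e+b\le c_1$ and $\ell\ge\max(e,b,\Delta,\sigma)$. Then $D=D_i(s;b,\ell)$ satisfies
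\begin{gather}
|D|\le C\{1\wedge(\Delta+\sigma)/b\},\qquad P(D\ne0)\le C\ell K(\ell),\label{eq:size}\\
ED=K(\ell)\big[\lambda(s-\bar t)+O\{(e+b)\Delta\}\big].\label{eq:mean}
\end{gather}
Here $\bar t$ is the point of $[x^-,x^+]$ nearest to $t$, $\lambda\in[L^{-2},2L^2]$, and the ratio is infinite if $b=0$. The constants depend only on $L$ and $q$.
\end{lem}

\noindent{\sc Proof of Lemma \ref{lem:pair}:}
We suppress $i$ and $Z_i$. Put $d_\tau^\pm=\wh Q_{\tau,s}(x^\pm)-Q_\tau(x^\pm)$, so that $|d_\tau^\pm|\le Ce$. Take $c_1$ so small that $|d_\tau^\pm|+b\le1/L$ and the signs in \eqref{eq:D} are those of $\beta_{2,\tau}-\beta_{1,\tau}$.

By (A2) and (A4), $|u_\tau^+-u_\tau^-|\le C(\Delta+\sigma)$. Each summand of $D$ is therefore at most $C\{1\wedge(\Delta+\sigma)/b\}$ in absolute value. It vanishes unless $|u_\tau^-|\le b+C(\Delta+\sigma)$. In that event $|Y^--Q_\tau(x^-)|\le C\ell$, and so $|F(Y^-\mid x^-)-\tau|\le C\ell$. The levels in $T(\ell)$ are $\ell$-separated, so at most $C$ summands are nonzero. Since $F(Y^-\mid x^-)$ is uniform, \eqref{eq:size} follows.

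Let $\Gamma(v\mid x)=\int_0^vf\{Q_\tau(x)+v'\mid x\}\,dv'$. Then
\[
E\{\phi_b(u_\tau^+)-\phi_b(u_\tau^-)\}=E\{\Gamma(d_\tau^-+bU\mid x^-)-\Gamma(d_\tau^++bU\mid x^+)\}.
\]
By (A3), $|\Gamma(v\mid x^-)-\Gamma(v\mid x^+)|\le L|v|\Delta$ for $|v|\le1/L$. The last display therefore equals $\bar f_\tau(d_\tau^--d_\tau^+)+O\{(e+b)\Delta\}$ for some $\bar f_\tau\in[1/L,L]$. Finally, $(x^+-t)_+-(x^--t)_+=x^+-\bar t$. The estimated intercept and the term in $Z_i$ cancel in $d_\tau^--d_\tau^+$, which leaves
\[
d_\tau^--d_\tau^+=(\beta_{2,\tau}-\beta_{1,\tau})(s-\bar t)+O(e\Delta).
\]
Multiplying by the sign and summing over $T(\ell)$ gives \eqref{eq:mean}. \hfill$\blacksquare$

\medskip
\noindent{\sc Proof of Theorem \ref{thm:ci}:}
Fix $M\geq1$ and put $e=MN^{-1/2}$. We condition on the first half of the sample. All bounds below are uniform on $\Omega(e)$, and $c,C$ do not depend on $M$. By Lemma \ref{lem:pilot}, it suffices to prove the conditional statements and then let $M\to\infty$.

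Put $\eta=\sigma\vee N^{-1}$. Since $\cE_N\to\infty$, \eqref{eq:facts} shows that $\eta\to0$. As $h\le\eta^{1/3}$, it also shows that $h\cE_N\to0$ and $\cE_T(h)\ge\cE_N/3$. Let
\[
\mathcal I=E\{\one(\Delta\le1/\cE_N)K(\Delta)/\Delta\}.
\]
By \eqref{eq:K} and \eqref{eq:gap}, $\mathcal I\le C\int_h^1V(r)\,dr/r\le C\cE_N$, and
\[
\mathcal I\ge c\int_{4h}^{1/\cE_N}\frac{V(r)}r\,dr\ge c\{\cE_T(h)-1-\log4-\log\cE_N\}\ge c\,\cE_N .
\]
Similarly $E\{\one(\Delta\le1/\cE_N)K(\Delta)\}\le C/\cE_N$.

For large $N$ we have $2e\le h$. So for $|s-t|\le e$, Lemma \ref{lem:pair} applies with $b=0$, $\ell=\Delta$ and $\bar t=t$. It gives
\begin{equation}\label{eq:zeta}
E\zeta_i(s)=\lambda_s(s-t)\mathcal I+O(e/\cE_N),\qquad E\zeta_i(s)^2\le C\cE_N,\qquad|\zeta_i(s)|\le CN^{1/3},
\end{equation}
where $\lambda_s\in[L^{-2},2L^2]$.

Let $v=N+\sum_iE\zeta_i(t)^2$, so that $N\le v\le CN\cE_N$. The counts at $s=\tilde t$ and $s=t$ differ only if $Y_i^+$ falls in one of $K(\Delta_i)$ intervals of length at most $Ce$. Hence
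\[
E|\zeta_i(\tilde t)^2-\zeta_i(t)^2|\le Ce\,E\{K(\Delta)/\Delta^2\}\le Ce/h\to0 .
\]
Also $\operatorname{Var}\{\sum_i\zeta_i(t)^2\}\le CN^{2/3}v=o(v^2)$. Therefore $\wh v/v\to1$ in probability.

By \eqref{eq:zeta}, $S(t)/\sqrt v$ is a sum of independent terms bounded by $CN^{-1/6}$. Its mean is $O(M/\cE_N)$ and its variance is $1-N/v+o(1)$. Apply the Lindeberg theorem along subsequences on which $N/v$ converges. With $\mathcal N$ standard normal, we obtain
\[
P(t\in\mathrm{CI})=P\{(1-N/v)^{1/2}|\mathcal N|\le z_{\alpha/2}\}+o(1).
\]
This proves (a), because $\wh v/N\to\infty$ implies $v/N\to\infty$ in probability on $\Omega(e)$.

For (b), put $s_\pm=t\pm A\rho_N$. Eventually $A\rho_N\le e$, and \eqref{eq:zeta} gives
\[
\pm ES(s_\pm)\ge\{cA-o(1)\}\sqrt{N\cE_N},\qquad\operatorname{Var}S(s_\pm)\le CN\cE_N .
\]
Moreover $\wh v\le CN\cE_N$ with probability tending to one. If $A$ exceeds a suitable constant, Chebyshev's inequality shows that $\pm S(s_\pm)>z_{\alpha/2}\wh v^{1/2}$ with probability at least $1-C/A^2-o(1)$. By monotonicity, $\mathrm{CI}$ and $\wh t$ then lie in $[s_-,s_+]$. For smaller $A$ the claim is trivial after enlarging $C$. \hfill$\blacksquare$

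\subsection{Proof of Theorem \ref{thm:bis}}

Put $e=N^{-1/3}$ and condition on a first half of the sample that lies in $\Omega(e)$. This event has probability tending to one. Fix $h\le e$ and $s$ with $|s-t|\le4h$. Say that the test at $(s,h)$ \emph{errs} if $t\le s-h$ and $S(s,h)\le0$, or if $t\ge s+h$ and $S(s,h)>0$. We first show that
\begin{equation}\label{eq:err}
P\{\text{the test at }(s,h)\text{ errs}\}\le C\{(\rho_N/h)^2+N^{-1/2}\}.
\end{equation}

Suppose that $t\le s-h$. The other case is symmetric. Every retained subject has $e\le b_i\le\kappa/2$, $s-\bar t\ge h$ and $(e+b_i)\Delta_i\le2\kappa h$. For small $\kappa$, Lemma \ref{lem:pair} gives, conditionally on the covariates and visit times,
\[
ED_i\ge\frac{hK(\ell_i)}{2L^2},\qquad ED_i^2\le\frac{C\Delta_i^2K(\ell_i)}{\ell_i}.
\]
Let $\omega_i=h^2\ell_iK(\ell_i)/\Delta_i^2$ for retained subjects and $\omega_i=0$ for the others. Then $hS(s,h)$ has conditional mean at least $c\sum_i\omega_i$ and conditional variance at most $C\sum_i\omega_i$. So the conditional error probability is at most $C/\sum_i\omega_i$.

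The $\omega_i$ are independent, and they lie in $[0,1]$ by \eqref{eq:K}. With $\mu=E\sum_i\omega_i$, Chebyshev's inequality gives $P(\sum_i\omega_i<\mu/2)\le4/\mu$. The error probability is therefore at most $C/\mu$, and it remains to bound $\mu$ from below.

If $mh\le N^{-1/4}$, consider the gaps in $[4h,hN^{1/5}]$. For large $N$ they are retained, and the lower bound in \eqref{eq:gap} applies to them. By \eqref{eq:K} and the concavity of $V$, $\ell_iK(\ell_i)\ge\kappa V(h/\Delta_i)/4$. Substituting $u=h/\Delta$,
\[
\mu\ge cNm^2h^2\int_{N^{-1/5}}^{1/4}\frac{V(u)}u\,du .
\]
By \eqref{eq:facts}, the integral is at least $\max(1/8,\ \cE_N/5-1-\log4)\ge c\,\cE_N$. So $\mu\ge c(h/\rho_N)^2$.

If $mh>N^{-1/4}$, consider the gaps with $\Delta_i-2h\le N^{-1/4}/m$. By \eqref{eq:gap} they have probability at least $cN^{-1/2}$. They satisfy $\Delta_i\le3h$, so they are retained and $\omega_i\ge\ell_i/9\ge\kappa/27$. So $\mu\ge cN^{1/2}$. This proves \eqref{eq:err}.

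For each $k$, at most nine multiples of $h_k$ lie within $4h_k$ of $t$, and these points are not random. The algorithm has at most $C\log(mN)\le CN^{1/3}$ steps. By \eqref{eq:err}, the probability that a test errs at one of these points, for some $k$ with $h_k\ge A\rho_N$, is at most $C/A^2+CN^{-1/6}$.

Suppose that none of these tests errs. We have $|s_0-t|\le4h_0$. If $|s_k-t|\le4h_k$ and $h_k\ge A\rho_N$, the test correctly places $t$ in $[s_k-4h_k,s_k+h_k]$ or in $[s_k-h_k,s_k+4h_k]$. The next iterate is the rounded midpoint of that interval, so
\[
|s_{k+1}-t|\le\tfrac52h_k+\tfrac12h_{k+1}\le4h_{k+1}.
\]
Hence $|s_k-t|\le4A\rho_N$ at the first $k$ with $h_k<A\rho_N$. The remaining moves total at most $\sum_{j\ge k}2h_j\le8A\rho_N$. Thus $|\check t-t|\le12A\rho_N$. \hfill$\blacksquare$

\end{document}
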